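\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\left\{#1\right\}}

\title{Graph coloring in polylogarithmic time\\ without observing collision information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous players occupy the vertices of an unknown $n$-vertex graph of maximum degree $\Delta$ and must color it properly with $\Delta+1$ colors. They cannot send messages. In each round, every player picks a color and learns only whether some neighbor picked the same one. The best bound previously known for this problem is $O(\Delta\log n)$ rounds. We give an algorithm that needs $O(\log^2 n)$ rounds. If collisions are not observed and merely erase a random reward of mean at least $\mu$, it needs $O(\log^2 (n)\log\log (n)/\mu)$ rounds. On the complete graph, where the problem is known as the dispersion game, we show that the optimal number of rounds is $\Theta(\log(n)/\mu)$ for $\mu\le1/2$, and that $\Omega(\log n/\log\log n)$ rounds are necessary even when collisions are observed.
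\end{abstract}

\section{Introduction.}

Every graph of maximum degree $\Delta$ has a proper coloring with $\Delta+1$ colors. We ask how quickly the vertices can find one when they are told almost nothing. Each vertex is a player who does not know her neighbors. In every round she picks a color, and she \emph{collides} if a neighbor picks the same color. At best, she is told whether she collided.

This \emph{conflict detection} model comes from channel selection in wireless networks~\cite{motskin,duffy,bhartia}. The players are transmitters, the colors are channels, and edges join transmitters that interfere. A transmitter notices that her packet was lost, but she does not learn who interfered or which other channels are available. If channels also lose packets at random, she cannot even be sure that anyone interfered.

The standard algorithm is \emph{musical chairs}: try random colors until one causes no collision, and then keep it. This takes $O(\Delta\log n)$ rounds. The factor $\Delta$ arises because a late player may have just one available color among $\Delta+1$, and she can test only one color per round. To our knowledge, it has been open whether any algorithm avoids a linear dependence on $\Delta$. We show that a polylogarithmic number of rounds suffices on every graph.

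Our starting point is the way Lugosi and Mehrabian~\cite{lm} play musical chairs in multiplayer bandits without collision information. A zero reward is ambiguous, but a positive reward \emph{proves} that there was no collision. Moreover, uniformly random play by the others lowers the chance of obtaining such a proof by only a constant factor. We draw two consequences. First, a player who already has a color can safely keep playing, provided she moves only on a proof. Second, a player can safely act on unreliable advice, because she can verify it. These facts are useful because each colored neighbor of an uncolored player has a second available color. Although each of them finds it with probability only about $1/\Delta$, there may be about $\Delta$ of them searching at once.

We make three contributions.
\begin{enumerate}
\item We give an algorithm that colors every graph in polylogarithmic time, with or without collision information.
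\item For the complete graph, we give a variant of musical chairs that takes logarithmic time.
\item We prove that the latter is optimal without collision information, and optimal up to a factor $\log\log n$ with it.
\end{enumerate}

\subsection{Models and results.}

Let $G$ be a graph whose $n\ge3$ vertices are the players. There are $K\ge 2$ colors, which we call \emph{arms}, and every degree is at most $K-1$. In round $t$, player $v$ pulls an arm $A_v(t)$. Let $C_v(t)=1$ if a neighbor of $v$ pulls the same arm, and $C_v(t)=0$ otherwise. Player $v$ observes only her reward
\[
r_v(t)=Y_{v,A_v(t),t}\,(1-C_v(t)).
\]
The variables $Y_{v,i,t}$ lie in $[0,1]$ and have means at least $\mu>0$. They are independent across rounds and independent of the players' coins, but may be correlated within a round. In the \emph{model with collision information}, player $v$ also observes $C_v(t)$. She can then act as if every $Y_{v,i,t}$ were $1$.

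All players start together, run the same algorithm, and use independent private coins. They have no identifiers and do not know $G$. An algorithm \emph{colors $G$ within $t$ rounds} if, after $t$ rounds, every player outputs an arm and adjacent players output different arms. We work under the following assumptions, which are discussed in Section~\ref{sec:relax}.
\begin{description}
\item[Assumption 1.] $K\le n$.
\item[Assumption 2.] A player may \emph{idle}, that is, pull no arm in a round.
\item[Assumption 3.] The players know $n$, $K$ and $\mu$.
\end{description}
Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{thm:general}
(a) There is an algorithm that, with probability at least $1-1/n$, colors any graph within $O(\log^2(n)\log\log(n)/\mu)$ rounds.

(b) In the model with collision information, $O(\log^2 n)$ rounds suffice.
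\end{theorem}

Thus a player receives only $O(\log^2 n)$ bits in part (b), however many neighbors she has.

When $G$ is complete and $K=n$, the players must arrange themselves in a permutation. Musical chairs takes order $n$ rounds to do this. Here we can do better than Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:clique}
Let $G$ be complete, $K=n$, and $0<\delta<1$. There is an algorithm that, with probability at least $1-\delta$, colors $G$ within $O(\log(n/\delta)/\mu)$ rounds.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $G$ be complete and $K=n$. In each of the following cases, every algorithm colors $G$ within $t$ rounds with probability $o(1)$ as $n\to\infty$.

(a) The $Y_{v,i,t}$ are independent Bernoulli variables with mean $\mu\le1/2$, and $t\le \log(n)/(8\mu)$.

(b) All $Y_{v,i,t}$ equal $1$, so that collisions are observed, and $t\le \log n/(5\log\log n)$.
\end{theorem}

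We have not determined the exact polylogarithmic order for general graphs. In particular, we do not know whether $O(\log(n)/\mu)$ rounds always suffice.

Section~\ref{sec:related} reviews earlier work. Theorems~\ref{thm:general}, \ref{thm:clique} and~\ref{thm:lower} are proved in Sections~\ref{sec:general}, \ref{sec:clique} and~\ref{sec:lower}.

\section{Related work.}\label{sec:related}

\subsection{Model with collision information.}
The $O(\Delta\log n)$ bound goes back to Motskin, Roughgarden, Skraba and Guibas~\cite{motskin}. Duffy, Bordenave and Leith~\cite{duffy} studied a learning rule that converges whenever a proper coloring exists, and Checco and Leith~\cite{checco} gave a variant that takes $O(n\log n)$ rounds with $\Delta+1$ colors. Another line of work recolors one conflicted vertex at a time~\cite{bhartia,chakrabarty}. For that process, Bertschinger et al.~\cite{bertschinger} proved the optimal bound of $O(n\log\Delta)$ expected recolorings. These rules are simpler than ours, and several of them do not need a common starting time.

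The complete graph was studied by Alpern and Reyniers~\cite{alpern} and by Grenager, Powers and Shoham~\cite{grenager}. In the latter paper, the strategy that freezes after a collision-free round takes linear time, while the faster strategies observe how many players chose each action. The same task is the usual first step of multiplayer bandit algorithms; see Rosenski, Shamir and Szlak~\cite{rosenski} and the survey~\cite{survey}. The initialization procedures described there take time at least linear in the number of arms. Boursier and Perchet~\cite{sic} used deliberate collisions to transmit bits, as we do in one stage.

\subsection{Model without collision information.}
Lugosi and Mehrabian~\cite{lm} work on the complete graph. Their musical chairs subroutine seats all players in $O(K\log(K/\delta)/\mu)$ rounds, and its analysis gives $O(K\log(n)/\mu)$ on general graphs. Their seated players stay where they are during the subroutine. Huang, Combes and Trinh~\cite{huang} play musical chairs on virtual arms created by time sharing, a device we use in Section~\ref{sec:clique}. Zhang, Miyamoto, Combes and Yang~\cite{zhang} recently studied initialization for two players.

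\subsection{Other models.}
If players see their neighbors' colors, then $O(\log n)$ rounds suffice~\cite{johansson}. Building on palette sparsification~\cite{ack}, Flin, Ghaffari, Halld\'orsson, Kuhn and Nolin~\cite{flin} obtained a polylogarithmic algorithm in which each vertex exchanges messages with only polylogarithmically many neighbors. This is the result closest to Theorem~\ref{thm:general}. Emulating its messages by collisions may give another route to a polylogarithmic bound, with a larger exponent. We have not seen this carried out, and we do not use their theorem.

We do borrow several ideas. Repeated colors in sparse neighborhoods are created as in Molloy and Reed~\cite{molloy} and Elkin, Pettie and Su~\cite{eps}. Colored vertices give up their colors to uncolored ones in~\cite{flin} and in the color donation of Flin, Halld\'orsson and Nolin~\cite{cluster}. Those algorithms first compute a decomposition into almost-cliques, which ours avoids. Estimating the size of a crowd and splitting it along a binary tree are classical tools for multiple access channels~\cite{greenberg,capetanakis}.

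On the complete graph, logarithmic-time naming is known for multichannel radio networks that carry messages~\cite{nakano}. A move in Section~\ref{sec:clique} acts like a comparator that sometimes fails to swap, so sorting networks~\cite{aks} and their fault-tolerant versions~\cite{ma} suggest a different approach to Theorem~\ref{thm:clique}. Our proof is direct.

\section{Proof of Theorem~\ref{thm:general}.}\label{sec:general}

At any time, a player is either \emph{standing} or \emph{seated}, and initially all are standing. A seated player $x$ holds an arm $\varphi(x)$. She may change her arm, but she never stands up again. Adjacent players will never hold the same arm. An arm is \emph{free for $x$} if it is held neither by $x$ nor by a neighbor of $x$. Let $f(x)$ be the number of arms free for $x$, and let $h(x)$ be the number of her standing neighbors.

\begin{lemma}\label{lem:count}
For every player $x$ we have $f(x)\ge h(x)$, and $f(x)\ge1$ if $x$ is standing. At most $f(x)$ arms are held by two or more neighbors of $x$, and at most $2f(x)$ neighbors hold such arms.
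\end{lemma}
\begin{proof}
Suppose $x$ has $s$ seated neighbors, who hold $d$ distinct arms. Since $s+h(x)\le K-1$, we have $f(x)\ge K-1-d\ge h(x)+(s-d)$. The first inequality is strict if $x$ is standing. At most $s-d$ arms are repeated, and they have at most $2(s-d)$ holders.
\end{proof}

Let $C_0$ be a large absolute constant. If $K\le C_0\log n$, we use musical chairs as in~\cite{lm}. Seated players pull their own arms. A standing player pulls a uniformly random arm and takes it if her reward is positive. In each round she succeeds with probability at least $(\mu/K)(1-1/K)^{K-1}\ge\mu/(3K)$. So $O(\log^2(n)/\mu)$ rounds suffice, and we may take $\mu=1$ in part~(b).

From now on $C_0\log n<K\le n$. By the choice of $C_0$, we may assume that $K$ and $n$ exceed any given absolute constant. Put $\ell=\lfloor\log_2K\rfloor$. We number the arms $0,\dots,K-1$ and write them with $\ell+1$ bits. Pulling a binary string of length at most $\ell$ means pulling the arm it represents.

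\subsection{Tests and moves.}
In a \emph{test}, each participant pulls one fixed arm for a prescribed number of rounds, and everybody else idles. A participant \emph{passes} if she gets at least one positive reward. Passing proves that no neighbor pulled her arm. She has a \emph{false alarm} if she fails although no neighbor pulled her arm.

A \emph{long} test lasts $\lceil 3\log(n)/\mu\rceil$ rounds, and a \emph{short} test lasts $\lceil2\log\log(n)/\mu\rceil$ rounds. Since $\p{Y>0}\ge\E Y$ for $Y\in[0,1]$, the probability of a false alarm is at most $n^{-3}$ and $(\log n)^{-2}$, respectively. This holds conditionally on the past and on all coins. With collision information, every test lasts one round and there are no false alarms. Tests are short unless stated otherwise.

A seated player who tests another arm leaves her own arm unguarded. The next two subroutines prevent this from causing errors. When they start, some seated players have a \emph{target} arm. A target equal to the player's own arm is discarded.

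\begin{description}
\item[Probe.] There is one test for each pair $(i,b)\in\{1,\dots,\ell+1\}\times\{0,1\}$. A seated player pulls her target if it first differs from her own arm in bit $i$ and bit $i$ of her own arm is $b$. All other seated players pull their own arms. A player is \emph{cleared} if she passes the test in which she pulls her target.
\item[Move.] Run Probe. In one more test, the cleared players pull their targets. Those who pass move to their targets.
\end{description}

\begin{lemma}\label{lem:move}
The target of a cleared player is free for her, and after Move adjacent players still hold different arms. A player is cleared and moves if her target is free, no neighbor has the same target, and she has no false alarm in the tests in which she pulls it.
\end{lemma}
\begin{proof}
A target pulled in test $(i,b)$ has $i$th bit $1-b$, so everyone who holds it pulls it in that test. Hence a cleared player's target is free. The last test prevents adjacent players from moving to the same arm. Finally, a player only ever pulls her own arm or her target, which gives the last claim.
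\end{proof}

\subsection{Algorithm for Theorem~\ref{thm:general}.}
We first describe the idea. A standing player $v$ claims a random arm. If a neighbor $u$ holds it, then $u$ notices the collision and becomes an \emph{agent}, who looks for another arm. Meanwhile, other seated players try random arms. When one of them, $w$, finds a free arm, she moves there and announces the arm she has left. If all goes well, $u$ takes the old arm of $w$, and $v$ takes the old arm of $u$.

The agent is needed because a vacated arm is useless to $v$ if a second neighbor of $v$ holds it. Almost all announcements around $v$ may be of this kind. We will see that a random neighbor of $v$ has a constant chance of being better placed.

The algorithm begins with one long test. Each player takes part with probability $1/200$, pulls a uniformly random arm, and takes it if she passes. The players seated in this way are \emph{anchors} and never move. All players seated later are \emph{mobile}.

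The players then perform $\lceil C_1\log n\rceil$ iterations of the following seven stages and output their arms. Here $C_1$ is a large and $\kappa$ a small absolute constant.

\begin{description}
\item[Stage 1 (musical chairs).] In one test, seated players pull their own arms and standing players pull uniformly random arms. A standing player who passes takes her arm.

\item[Stage 2 (claims).] Each standing player, with probability $\kappa$, \emph{claims} a uniformly random arm. In one long test, seated players pull their own arms and claimants pull their claims. Mobile players who fail are the \emph{agents} of this iteration. The other mobile players are its \emph{scouts}.

\item[Stage 3 (counting).] The scouts draw uniformly random targets and Probe is run; nobody moves. Then, for $i=1,\dots,\ell-1$, there is a test in which every agent and every cleared scout pulls a fresh uniformly random string of length $i$. The \emph{depth} of an agent is the first $i$ for which she passes, or $\ell$ if there is none.

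\item[Stage 4 (vacating).] The scouts draw fresh uniformly random targets and Move is run. Those who move are \emph{donors}.

\item[Stage 5 (announcing).] Each donor $w$ draws a uniformly random string $\sigma_w$ of length $\ell$. Each agent draws a uniformly random \emph{starting string} whose length is her depth, and initializes $\rho$ to it.

For $i=1,\dots,\ell$, there is a test in which each donor pulls the first $i$ bits of her string. An agent whose $\rho$ has length $i-1$ pulls $\rho0$. She appends $1$ to $\rho$ if she passes, and $0$ otherwise.

There follow $\ell+1$ more tests, in which each agent pulls her $\rho$. In the $i$th, donor $w$ pulls $\sigma_w$ if bit $i$ of her old arm is $1$, and idles otherwise. An agent writes down $0$ when she passes and $1$ when she fails. If the resulting word is an arm, it is her target.

\item[Stage 6 (agents move).] Move is run with the agents' targets. In its last test, the claimants also pull their claims, without taking them.

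\item[Stage 7 (claimants sit).] In one test, seated players pull their own arms and claimants pull their claims. A claimant who passes takes her claim.
\end{description}

An agent may decode nonsense in Stage 5. However, arms are taken only after a successful test, so by Lemma~\ref{lem:move} adjacent players never hold the same arm. It remains to show that everybody is seated quickly.

Lemma~\ref{lem:anchor} shows that a player with a sparse neighborhood always has many free arms. Lemma~\ref{lem:helpful} shows that a player with few free arms has many suitable agents. Lemma~\ref{lem:iteration} shows that a suitable agent succeeds with constant probability.

\subsection{Finding a helpful agent.}
Call a player \emph{sparse} if at least $K^2/1000$ pairs of her neighbors are nonadjacent.

\begin{lemma}\label{lem:anchor}
There is an absolute constant $0<\gamma\le0.005$ such that the following hold with probability at least $1-2n^{-2}$.

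(i) Every player has at most $0.01K$ anchors among her neighbors.

(ii) Every sparse player $v$ satisfies $f(v)\ge\gamma K$ throughout the iterations.
\end{lemma}
\begin{proof}
With probability at least $1-n^{-2}$, the initial test has no false alarm. By the Chernoff bound, (i) fails for a given player with probability $e^{-\Omega(K)}$.

Fix a sparse $v$ and put $q=1/200$. Let $X$ count the arms that are chosen by exactly two neighbors of $v$, these two being nonadjacent. Then
\[
\E X\ge \frac{K^2}{1000}\cdot\frac{q^2}{K}\,(1-q)=\Omega(K).
\]
The variable $X$ depends on fewer than $K$ independent choices, and each affects it by at most $2$. By the bounded differences inequality, $X\ge\E X/2$ except with probability $e^{-\Omega(K)}$.

Condition on the choices of the neighbors of $v$. One of the $X$ arms is \emph{spoiled} if it is also chosen by a neighbor of one of its two choosers. Such a player is not a neighbor of $v$, and she spoils at most one arm. So any $k$ given arms are all spoiled with probability at most $(2K\cdot q/K)^k=100^{-k}$. The probability that at least half are spoiled is therefore at most $2^X100^{-X/2}=5^{-X}$.

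In the absence of false alarms, every unspoiled arm is held forever by two neighbors of $v$. Lemma~\ref{lem:count} then gives $f(v)\ge\E X/4$. A union bound over the players finishes the proof, since $K>C_0\log n$.
\end{proof}

Let $u$ be seated. A \emph{sole holder for $u$} is a mobile neighbor of $u$ whose arm is held by no other neighbor of $u$. Define
\[
D(u)=\sum_{x\text{ a mobile neighbor of }u}\frac{f(x)}K,
\qquad
D_1(u)=\sum_{w\text{ a sole holder for }u}\frac{f(w)}K .
\]
Roughly, $D(u)$ is the expected number of donors around $u$, and $D_1(u)$ counts those whose arms she could use. We say $u$ is \emph{helpful} for a standing neighbor $v$ if $u$ is mobile, no other neighbor of $v$ holds $\varphi(u)$, and $f(u)\le4D_1(u)$.

By Lemma~\ref{lem:count}, a helpful $u$ has $f(u)\ge h(u)\ge1$ and $D(u)\le D_1(u)+2f(u)$. Hence
\begin{equation}\label{eq:helpful}
D(u)\ge 1/4,\qquad h(u)\le4D(u),\qquad D_1(u)\ge D(u)/9 .
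\end{equation}

\begin{lemma}\label{lem:helpful}
Suppose the conclusions of Lemma~\ref{lem:anchor} hold. Then every standing player $v$ with $f(v)<\gamma K$ has at least $K/4$ helpful neighbors.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, at least $K-2f(v)\ge0.99K$ arms are held by exactly one neighbor of $v$. Let $U$ be the set of mobile neighbors of $v$ holding such arms. Then $|U|\ge0.98K$, and the members of $U$ hold distinct arms.

The player $v$ is not sparse. So at most $0.04K$ members of $U$ are nonadjacent to more than $0.05K$ other members. Sort $U$ in increasing order of $f$, and let $u$ be one of the first $\lfloor|U|/2\rfloor$ members, other than these exceptions. There are at least $K/4$ choices of $u$.

Such a $u$ has at least $0.92K$ neighbors in $U$, hence at most $0.08K$ outside $U$. She is adjacent to at least $0.44K$ members of the second half of $U$. Each neighbor outside $U$ shares her arm with at most one of these. Therefore at least $K/4$ sole holders $w$ for $u$ satisfy $f(w)\ge f(u)$, and $D_1(u)\ge f(u)/4$.
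\end{proof}

\subsection{Bounding the success probability of an iteration.}

\begin{lemma}\label{lem:iteration}
There are absolute constants $\kappa,c>0$ with the following property. Fix the history up to the end of Stage 1 of an iteration, and suppose that $v$ is then standing and $u$ is helpful for $v$. Conditionally on $v$ claiming $\varphi(u)$, she is seated in Stage 7 with probability at least $c$.
\end{lemma}
\begin{proof}
In this proof, $\varphi$, $f$, $h$ and $D=D(u)$ refer to the end of Stage 1. No arm changes hands before Stage 4. We assume $\kappa\le1/432$. The constants $c_1$ and $c_2$ below do not depend on $\kappa$.

\medskip\noindent\emph{Step 1: there are few competitors.}
Because of the claim of $v$, player $u$ becomes an agent. Let $B$ be the number of neighbors of $u$, other than $v$, that are agents or claimants. A mobile neighbor $x$ of $u$ has $\varphi(x)\ne\varphi(u)$, so she is unaffected by the claim of $v$. She becomes an agent with probability at most $\kappa h(x)/K+n^{-3}\le\kappa f(x)/K+n^{-3}$. By~\eqref{eq:helpful},
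\[
\E B\le\kappa D+n^{-2}+\kappa h(u)\le6\kappa D .
\]
The probability that a neighbor of $v$ also claims $\varphi(u)$ is at most $\kappa$. So, with probability at least $1/2$, there is no such claim and
\begin{equation}\label{eq:B}
B\le24\kappa D\le D/18 .
\end{equation}
Fix such an outcome of Stage 2. Let $W$ be the set of scouts that are sole holders for $u$. Each term of $D_1(u)$ is at most $1$, so~\eqref{eq:helpful} and~\eqref{eq:B} give
\begin{equation}\label{eq:W}
\sum_{w\in W}f(w)/K\ge D/18 .
\end{equation}

\medskip\noindent\emph{Step 2: the depth is about right.}
We show that, for an absolute constant $c_1>0$, the depth $j$ of $u$ satisfies
\begin{equation}\label{eq:depth}
c_1D\le2^j\le D/c_1
\end{equation}
with probability at least $c_1$.

Let $Z_0$ be the number of scouts adjacent to $u$ that draw a free target in Stage 3. Let $Z\le Z_0$ be the number of them that are cleared. The variable $Z_0$ is a sum of independent indicators, and $D/18\le\E Z_0\le D$. A given scout's target is drawn by none of her neighbors with probability at least $(1-1/K)^{K-1}\ge1/3$. Hence Lemma~\ref{lem:move} gives $\E Z\ge\E Z_0/4\ge D/72$. Also, $\E Z^2\le D^2+D\le5D^2$.

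By the Paley--Zygmund inequality, $\p{Z\ge D/144}\ge2a$ for an absolute constant $a>0$. By Markov's inequality, $\p{Z>D/a}\le a$. So, with probability at least $a$, the number $z$ of neighbors of $u$ taking part in the remaining tests of Stage 3 satisfies $D/144\le z\le D/a+B$. In particular $z\ge1$.

Fix such a $z$, and let $i^*\ge1$ be minimal with $2^{i^*}\ge z$. In test $i$, player $u$ avoids a collision with probability $(1-2^{-i})^z$, independently for different $i$. For $i=i^*$ this is at least $1/4$. The sum of these probabilities over $1\le i<i^*$ is at most $e^{-1}+e^{-2}+e^{-4}+\dots<0.53$. Allowing for a false alarm, we get $j=\min\{i^*,\ell\}$ with probability at least $1/10$. Since $z<K<2^{\ell+1}$, this implies $z/2\le2^j\le2z$, and~\eqref{eq:depth} follows. Fix an outcome of Stage 3 satisfying~\eqref{eq:depth}.

\medskip\noindent\emph{Step 3: there are many usable donors.}
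Imagine that every scout $x$ draws her string $\sigma_x$ together with her target for Stage 4. The \emph{prefix} of a string means its first $j$ bits. Call $w\in W$ \emph{clean} if her target is free, she has no false alarm when pulling it, and there is no other scout $x$ of any of the following kinds:
\begin{enumerate}
\item[(i)] $x$ is adjacent to $w$ and has the same target as $w$;
\item[(ii)] $x$ is adjacent to $u$ and has target $\varphi(w)$;
\item[(iii)] $x$ is adjacent to $v$ and has target $\varphi(u)$;
\item[(iv)] $x$ is adjacent to $u$, her target is free, and $\sigma_x$ and $\sigma_w$ have the same prefix.
\end{enumerate}
Given the choices of $w$, each other scout $x$ is of one of these kinds independently, with some probability $p_x$. We have $p_x\le3/K+1/2\le3/4$ and $\sum_xp_x\le3+D/2^j\le3+1/c_1$. Since $1-p\ge e^{-2p}$ on $[0,3/4]$,
\[
\p{w\text{ is clean}}\ge\frac{f(w)}K\cdot\frac12\,e^{-6-2/c_1}.
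\]
By~\eqref{eq:W}, the expected number of clean scouts is at least $c_2D$, for an absolute constant $c_2>0$.

A clean $w$ is a donor, and no other donor adjacent to $u$ has her prefix. If $w$ is clean, then after Stage 4 the arm $\varphi(w)$ is free for $u$, and $u$ is still the only neighbor of $v$ holding $\varphi(u)$. Different clean scouts have different prefixes and different old arms.

\medskip\noindent\emph{Step 4: the agent finds one of them.}
Fix all coins and all variables $Y_{x,i,t}$, except for the starting string of $u$. Consider the \emph{reference execution} of Stage 5, in which $u$ idles. The prefix of an agent means the prefix of her final string.

Player $u$ idles during the first $j$ tests of Stage 5 in any case. So all other participants have the same prefixes as in the reference execution. In all later tests of the stage, participants with different prefixes pull different arms. Consequently, every agent whose prefix differs from the starting string of $u$ behaves exactly as in the reference execution and obtains the same target.

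Call a string of length $j$ \emph{winning} if it is the prefix of a clean scout $w$ such that, in the reference execution,
\begin{itemize}
\item no agent adjacent to $u$ has this prefix or has target $\varphi(w)$, and
\item no neighbor of $u$ has claimed $\varphi(w)$.
\end{itemize}
Each of the $B$ competitors rules out at most two clean scouts, and $v$ rules out none. Set $\kappa=\min\{1/432,\,c_2/96\}$. By~\eqref{eq:B}, the expected number of winning strings is at least $c_2D-2B\ge c_2D/2$. The set of winning strings does not depend on the starting string of $u$. By~\eqref{eq:depth}, she therefore starts from a winning string with probability at least $c_1c_2/2$.

The probability that $u$ or $v$ has a false alarm in Stages 5--7 is $O(\ell/\log^2n)$, which is at most $c_1c_2/4$. Suppose that neither has one, and that $u$ starts from the winning prefix of $w$. Then $w$ is the only neighbor of $u$ with that prefix who takes part in Stage 5. By induction on the tests, $u$ follows $\sigma_w$ bit by bit, and she then decodes $\varphi(w)$.

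In Stage 6 this arm is free for $u$, and none of her neighbors targets or claims it. So $u$ moves. No neighbor of $v$ moves to $\varphi(u)$ in Stage 6, because $v$ pulls it in the last test. In Stage 7, no neighbor of $v$ holds or claims $\varphi(u)$, so $v$ is seated.

Multiplying the probabilities from Steps 1, 2 and 4 gives the lemma with $c=c_1^2c_2/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix an outcome of the initial test that guarantees the conclusions of Lemma~\ref{lem:anchor}. Consider a player $v$ who is standing at the start of an iteration.

If $f(v)\ge\gamma K$, she is seated in Stage 1 with probability at least $\gamma/4$. Otherwise, either she is seated in Stage 1 or we still have $f(v)<\gamma K$ after it, since Stage 1 frees no arms. In the latter case she has at least $K/4$ helpful neighbors, who hold distinct arms. She claims one of these arms with probability at least $\kappa/4$, and Lemma~\ref{lem:iteration} applies.

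Thus, whatever the history, each iteration seats $v$ with probability at least $\min\{\gamma,\kappa c\}/4$. For $C_1$ large enough, she is standing at the end with probability at most $n^{-3}$. The total failure probability is at most $3n^{-2}\le1/n$.

An iteration consists of one long test and $O(\log n)$ short tests. This is $O(\log(n)\log\log(n)/\mu)$ rounds in part (a), and $O(\log n)$ rounds in part~(b).
\end{proof}

\section{Proof of Theorem~\ref{thm:clique}.}\label{sec:clique}

On the complete graph, no announcements are needed. Seated players drift towards high-numbered arms, so the vacancies gather at low-numbered arms. The remaining players wait on a second, virtual set of arms and drift towards its low-numbered end. There are as many of them as there are vacancies, so a player's position in this waiting room tells her where to look.

Number the arms $1,\dots,n$ and put $\ell=\lfloor\log_2n\rfloor$. Each arm carries two \emph{chairs}, a \emph{real} one and a \emph{spare} one. Both chairs of arm $a$ have \emph{level} $\lfloor\log_2a\rfloor$. To \emph{draw from level $i$} means to choose a uniformly random integer in $[2^i,2^{i+1})$. The draw is void if $i<0$ or the integer exceeds $n$.

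Initially all players are standing. In each \emph{cycle}, every player chooses a target chair as follows.
\begin{enumerate}
\item A standing player chooses one of the $2n$ chairs uniformly.
\item A player on a real chair of level $i$ draws a real chair from level $i+1$.
\item A player on a spare chair of level $i$ tosses a fair coin. On heads, she draws a spare chair from level $i-1$. On tails, she draws a real chair from a uniformly random level in $\{i-3,\dots,i+3\}$.
\end{enumerate}

Divide the chairs into four classes, according to whether they are real or spare and to the parity of their level. A cycle has one round for each class. In that round, the players who hold or target a chair of the class pull its arm, and the others idle. This is well defined, because a player's chair and her target never belong to the same class.

A player who gets a positive reward on her target moves there at the end of the cycle. The reward proves that nobody else held or targeted the chair, so no chair ever has two holders. At the end, each player outputs the arm of her chair.

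\begin{lemma}\label{lem:target}
Given the current configuration, and given that a player targets a particular vacant chair, she moves with probability at least $\mu/20$.
\end{lemma}
\begin{proof}
Each player targets a given chair with probability at most $1/2$. For a real chair, rules 1, 2 and 3 contribute at most $1/2$, $1/2$ and $16/14$ to the sum of these probabilities. For a spare chair, the sum is at most $1/2+1$. Since $1-p\ge4^{-p}$ on $[0,1/2]$, no other player targets the chair with probability at least $4^{-15/7}>1/20$. The reward is then positive with probability at least $\mu$.
\end{proof}

A \emph{defect} is a vacant real chair, an occupied spare chair, or a standing player. We assign level $\ell+2$ to standing players. A defect of level $i$ has \emph{weight} $2^i$, and $\Phi$ denotes the total weight. Every move decreases $\Phi$, and the decreases from simultaneous moves add up.

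\begin{lemma}\label{lem:drift}
In any configuration, the expected decrease of $\Phi$ in one cycle is at least $10^{-6}\mu\Phi$.
\end{lemma}
\begin{proof}
Call a level $i\le\ell$ \emph{crowded} if more than $2^{i-1}$ of its real chairs, or more than $2^{i-1}$ of its spare chairs, are defects. Let $j$ be the highest crowded level, with $j=-1$ if there is none. Call a defect \emph{high} if its level is at least $j+2$, and let $\Psi$ be the total weight of the high defects. We apply Lemma~\ref{lem:target} to each kind of high defect.
\begin{itemize}
\item Consider a high vacant real chair of level $i$. At least $2^{i-2}$ players hold real chairs of level $i-1$, and each targets it with probability $2^{-i}$. One of them moves to it with probability at least $\mu/80$.
\item The holder of a high spare chair targets a vacant spare chair one level down with probability at least $1/4$. She makes such a move with probability at least $\mu/80$.
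\item A standing player moves with probability at least $\mu/40$, since at least half of all chairs are vacant.
\end{itemize}
These are distinct moves, and each decreases $\Phi$ by at least half the weight of the defect concerned. So the expected decrease is at least $\mu\Psi/160$.

If $j=-1$, there is no defect of level $0$, so $\Psi=\Phi$ and we are done. Let $j\ge0$. The defects that are not high have total weight at most $2\sum_{i=0}^{j+1}4^i\le11\cdot4^j$. If $\Psi\ge4^j/2$, then $\Phi\le23\Psi$ and we are again done.

It remains to treat $\Psi<4^j/2$. Then $\Phi\le12\cdot4^j$, and there are fewer than $2^{j-3}$ high defects. The number of vacant real chairs equals the number of players who are not on real chairs. Because level $j$ is crowded, this common number exceeds $2^{j-1}$. Fewer than $2^{j-2}$ chairs of each type have level below $j-2$. Hence the levels $j-2,\dots,j+1$ contain more than $2^{j-3}$ vacant real chairs and more than $2^{j-3}$ occupied spare chairs.

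For each pair of such chairs, the holder of the spare one moves to the real one with probability at least $\frac1{14}2^{-(j+1)}\mu/20$. This move decreases $\Phi$ by at least $2^{j-1}$. So the expected decrease is at least
\[
4^{j-3}\cdot\frac{\mu}{1120}\ge10^{-6}\mu\Phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Initially $\Phi\le5n^2$. Since $\Phi$ is a nonnegative integer, Lemma~\ref{lem:drift} shows that after $t$ cycles
\[
\p{\Phi>0}\le\E\Phi\le5n^2\exp(-10^{-6}\mu t).
\]
This is at most $\delta$ for some $t=O(\log(n/\delta)/\mu)$. When $\Phi=0$, the players hold distinct real chairs, and hence output distinct arms.
\end{proof}

\section{Relaxing the assumptions.}\label{sec:relax}

\subsection{More arms than players.}
If $K>n$, the players use only the first $n$ arms. Every degree is at most $n-1$, so both algorithms still apply.

\subsection{No idling.}
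Fix two arms $a\ne b$ and replace each round by two. In the first, a player who wants an arm other than $a$ pulls it, and everyone else pulls $a$. In the second, a player who wants $a$ pulls it, and everyone else pulls $b$. A player who is not idling uses the reward from the first round if she wanted an arm other than $a$, and from the second otherwise. In that round she collides exactly when a neighbor wanted the same arm. So removing Assumption 2 costs a factor of two.

\subsection{Unknown parameters.}
Theorem~\ref{thm:general} needs only a common upper bound on $n$, which then replaces $n$ in the bounds. In Theorem~\ref{thm:clique}, the value of $\mu$ is used only to decide when to stop. In both algorithms, overestimating $\mu$ can leave players without an arm at the end. It can never make adjacent players hold the same arm (in Section~\ref{sec:clique}, the same chair).

\section{Proof of Theorem~\ref{thm:lower}.}\label{sec:lower}

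Both arguments allow idling.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
A player pulls at most one arm per round. So the law of the execution is unchanged if each player has a single Bernoulli variable per round, used for whichever arm she pulls. Call her \emph{unlucky} if her first $t$ variables are all zero. Players are unlucky independently, each with probability $(1-\mu)^t\ge e^{-2\mu t}\ge n^{-1/4}$. With probability $1-o(1)$, there are $k\ge n^{3/4}/2$ unlucky players.

An unlucky player sees only zeros, so her output depends only on her own coins. Given the set of unlucky players, their outputs are therefore independent and identically distributed. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform distribution. It is thus at most $\exp(-k(k-1)/(2n))=o(1)$.
\end{proof}

For part (b), observe that $n$ successful players cover all the arms, which $n-1$ players cannot do. A fast algorithm would then give a shallow circuit that is very sensitive to the number of players.

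The \emph{average sensitivity} of a Boolean function is the expected number of coordinates of a uniformly random input whose flipping changes the function's value.

\begin{proposition}[Boppana~\cite{boppana}]\label{prop:boppana}
There is an absolute constant $C$ such that a function computed by a circuit of depth $d$ with $S\ge2$ AND and OR gates of unbounded fan-in, with negations allowed, has average sensitivity at most $(C\log S)^d$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose the algorithm succeeds with probability $p$. Take $2n$ potential players and give them independent random tapes. Once the tapes are fixed, each player's action is a function of her collision history. We extend this function arbitrarily to histories on which it is undefined.

For $\xi\in\{0,1\}^{2n}$, run the algorithm on the complete graph formed by the players $v$ with $\xi_v=1$. Let $g(\xi)=1$ if each of the $n$ arms is output by at least one of them, and $g(\xi)=0$ otherwise. Then $g$ vanishes on every input with $n-1$ ones. For some choice of tapes, $g$ equals $1$ on at least a fraction $p$ of the inputs with $n$ ones. Each of these inputs has at least $n$ sensitive coordinates, so the average sensitivity of $g$ is at least
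\[
p\,n\binom{2n}{n}4^{-n}\ge p\sqrt n/2 .
\]

We now build a circuit for $g$. For each player $v$ and each binary string $\eta$ of length at most $t$, let $P_{v,\eta}$ indicate that $v$ is present and that her collision history begins with $\eta$. For the empty string, this is $\xi_v$. For $|\eta|<t$, let $Q_{v,\eta}$ be the OR of the $P_{w,\eta'}$ with $w\ne v$ and $|\eta'|=|\eta|$ such that $w$ after $\eta'$ pulls the same arm as $v$ after $\eta$. This OR is empty if $v$ idles. Then
\[
P_{v,\eta1}=P_{v,\eta}\wedge Q_{v,\eta},
\qquad
P_{v,\eta0}=P_{v,\eta}\wedge\neg Q_{v,\eta}.
\]
Finally, $g$ is an AND, over the arms, of ORs of variables $P_{v,\eta}$ with $|\eta|=t$. The circuit has depth at most $2t+2$ and $O(n2^t)=O(n^2)$ gates. By Proposition~\ref{prop:boppana} and the bound on $t$,
\[
p\sqrt n/2\le\bigl(O(\log n)\bigr)^{2t+2}\le n^{2/5+o(1)}.
\]
Hence $p=o(1)$.
\end{proof}

\end{document}
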